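# A square-root law for subsidies in the Donor-Recipient Bi-level Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Donor-Recipient Bi-level Knapsack Problem (DR-BKP), a donor subsidises the costs of $n$ projects and a recipient country then solves a knapsack problem. Donors have been advised to subsidise a project only until it reaches the country's cost-effectiveness threshold. This rule was derived for countries that can afford every project. We determine what it costs in general, and how much additional aid makes DR-BKP tractable.

We assume optimistic tie-breaking and positive costs, recipient profits and recipient budget $B_r$. Let $\Delta$ be the largest project cost and let $N=\min\{n,B_r/\Delta\}$. With additional aid $(\sqrt N+3)\Delta$, a threshold rule computable in polynomial time earns the donor at least the exact bi-level optimum. Threshold rules can need more than $(\sqrt N-1)\Delta$. Unless P = NP, no polynomial-time algorithm of any kind manages with $n^{1/2-\epsilon}\Delta$, for any fixed $\epsilon>0$. A second transition occurs at the cost of one project: as a promise problem, matching the optimum is $\Sigma_2^p$-complete with additional aid $(1-\epsilon)\Delta$, but lies in NP with $(1+\epsilon)\Delta$. The positive results allow a non-decreasing, concave, piecewise linear return on the recipient's other spending.

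*Keywords:* Bi-level knapsack problems, Resource augmentation, Cost-effectiveness thresholds, Healthcare economics

## 1. Introduction

An optimistic bi-level program has the form

$$\max_{\mathbf y\in Y,\ \mathbf x}\Big\{f(\mathbf y,\mathbf x):\ \mathbf x\in\arg\max_{\mathbf x'\in X(\mathbf y)}g(\mathbf y,\mathbf x')\Big\}.$$

A leader commits to $\mathbf y$, and a follower replies optimally, breaking ties in the leader's favour. When the follower's problem is NP-hard, even recognising a feasible pair is difficult. We study a model in which the leader spends money to influence the follower, and ask how much more money removes the difficulty.

**Motivation:** Morton, Arulselvan and Thomas [1] model health aid as follows. A donor pays part of the cost of some healthcare projects. The recipient country then divides its own budget between these projects and other uses. Their analysis recommends subsidising projects that the country would just reject, and only until they reach its cost-effectiveness threshold. The role of such thresholds in aid policy is discussed in [2].

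The single-level reformulation in [1] assumes that the country can pay for all the healthcare projects itself. Ghatkar, Arulselvan and Morton [3] dropped this assumption and named the resulting problem DR-BKP. They proved it NP-hard and co-NP-hard and gave two exact enumerative algorithms. This leaves a basic question for countries with tight budgets: is the threshold rule still good advice, and can any efficient method do substantially better?

### 1.1. Contribution

Let $\mathrm{OPT}(b)$ be the donor's optimal profit with budget $b$. Let $B_d$ and $B_r$ be the budgets of the donor and the recipient, and put

$$\Delta=\text{largest cost of a healthcare project},\qquad N=\min\{n,B_r/\Delta\}.$$

Throughout, costs, recipient profits and $B_r$ are positive.

Our main result is that the threshold rule remains nearly optimal, and that its error is essentially unavoidable.

* A polynomial-time algorithm finds a threshold subsidy that costs at most $B_d+(\sqrt N+3)\Delta$ and earns at least $\mathrm{OPT}(B_d)$ (Theorem 3). Without additional aid, it earns a fraction $1-O(\sqrt{\Delta/B_d})$ of the optimum when $B_d>3\Delta$.
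* For threshold subsidies, the additional aid is best possible up to $4\Delta$ (Proposition 2).
* For arbitrary subsidies computed in polynomial time, the exponent $1/2$ is best possible unless P = NP. Under the Exponential Time Hypothesis (ETH), the bound is tight up to a factor $O(\log^4 n)$ (Theorem 2).

We also locate the point at which the second level of the problem disappears. Let GAP($k$) be the problem of distinguishing $\mathrm{OPT}(B_d)\ge W$ from $\mathrm{OPT}(B_d+k\Delta)<W$. For each fixed $\epsilon\in(0,1/2)$ we obtain the following picture.

| Additional aid, in units of $\Delta$ | Complexity of GAP($k$) | Proved in |
|---|---|---|
| $0\le k\le 1-\epsilon$ | $\Sigma_2^p$-complete | Theorem 1 |
| $1+\epsilon\le k\le n^{1/2-\epsilon}$ | NP-complete | Theorems 2 and 4 |
| $k\ge\sqrt n+3$ | polynomial | Theorem 3 |

The case $k=0$ of the two hardness theorems also gives the $\Sigma_2^p$-hardness conjectured in [3] and, unless P = NP, excludes the pseudo-polynomial algorithm sought there.

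The square root has a simple informal explanation. Suppose that unfunded projects of total cost $t$ are more cost-effective than the funded ones by a relative margin $\eta$. Indivisibility can hide a gain of about one project, so $t\eta\lesssim\Delta$. To restore the ranking, the donor can adopt these projects at cost $t$, or outbid them at cost about $\eta B_r$. The cheaper option costs at most about $\sqrt{B_r\Delta}$.

Section 2 defines the problem and Section 3 proves the lower bounds. Sections 4 and 5 give the two algorithms.

### 1.2. Previous work

Jeroslow [4] connected multi-level programming with the polynomial hierarchy. Sankaranarayanan and Vatsalya [5] bound the error made by relaxing the follower's integrality. They treat unconstrained convex quadratic followers, and linear followers whose objective is opposite to the leader's. In DR-BKP the two objectives are unrelated, so a reply that is almost optimal for the recipient can be worthless to the donor.

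*Bi-level Knapsack Problems:* Caprara, Carvalho, Lodi and Woeginger [6] proved three classical variants $\Sigma_2^p$-complete. Pferschy, Nicosia and Pacifici [7] study a leader who controls item weights, and Grüne, Henke, Rotenberg and Wulf [8] study the complexity of pricing games. The closest use of an enlarged leader's budget is by Chen, Wu and Zhang [9]. For the zero-sum interdiction problem they give an approximation scheme in the knapsack case, and bicriteria guarantees with a multiplicative budget increase for general packing constraints. We know of no published approximation or budget-augmentation guarantee for general DR-BKP.

Several of our tools are standard. Lemma 1(a) is Lagrangian sufficiency [10]. Enumerating the follower's critical ratio is familiar from interdiction [9, 11]. Rounding a basic solution and dynamic programming on rounded data are classical knapsack techniques [12]. From [6] we borrow the use of Subset-Sum-Interval and the encoding of a graph by numbers with distinct pairwise sums. The main new ingredients are the comparison in Lemmas 2 and 3, the reductions that survive additional aid, and the use of a single project to make optimality verifiable.

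## 2. Notation and Definitions

Each project $i\in I=\{1,\dots,n\}$ has a cost $c_i$, a donor profit $w_i$ and a recipient profit $v_i$. The recipient also has a finite set $E$ of divisible external projects, with costs $c_e>0$ and profits $v_e$. These cannot be subsidised and are of no value to the donor. The model of [3] has $|E|=1$. All data are non-negative integers. We write $c(S)=\sum_{i\in S}c_i$, and likewise for other vectors, and $x^+=\max\{x,0\}$.

The return on an amount $z\ge0$ left for external projects is

$$\phi(z)=\max\Big\{\sum_{e\in E}v_ex_e:\ \sum_{e\in E}c_ex_e\le z,\ \mathbf x\in[0,1]^E\Big\}.$$

This function is concave, non-decreasing and piecewise linear. We set $\phi(z)=-\infty$ for $z<0$.

If the donor pays a proportion $y_i$ of project $i$, the recipient faces the *price* $p_i=c_i(1-y_i)\in[0,c_i]$. The recipient then picks a set $T\subseteq I$ maximising

$$U_p(T)=v(T)+\phi\big(B_r-p(T)\big).$$

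A maximiser stays optimal when the subsidies on all other projects are withdrawn. We therefore define a *solution* to be a pair $(S,p)$ such that $S$ maximises $U_p$ and $p_j=c_j$ for $j\notin S$. Its *aid* is $c(S)-p(S)$ and its *profit* is $w(S)$. DR-BKP asks for $\mathrm{OPT}(B_d)$, where

$$\mathrm{OPT}(b)=\max\{w(S):\ (S,p)\text{ is a solution with aid at most }b\}.$$

## 3. Properties and assumptions

We assume that $B_r\ge1$ and that $c_i,v_i\ge1$ for all $i\in I$. The algorithms of [3] require an external project of cost at least $B_r$, and ours do not. Our hard instances have $E=\emptyset$. This is equivalent to one external project of cost $B_r$ and profit $0$, so the lower bounds also hold under that requirement.

Let $p_j=c_j$ outside $S$, and let $z=B_r-p(S)\ge0$. Then $(S,p)$ is a solution if and only if no exchange helps the recipient, that is,

$$v(D)-v(A)+\phi\big(z+p(A)-c(D)\big)\le\phi(z)\qquad\text{for all }A\subseteq S,\ D\subseteq I\setminus S. \tag{1}$$

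Every solution with aid at most $b$ also satisfies

$$c(S)\le B_r+b. \tag{2}$$

**Proposition 1.** *If $(S,p)$ is a solution with aid at most $B_d$, then there is such a solution $(S,p')$ in which $p'$ is rational and of polynomial encoding size.*

*Proof.* For each $T\subseteq I$, record either that $p(T)>B_r$, or a closed linear piece of $\phi$ containing $B_r-p(T)$. On price vectors consistent with this record, each condition $U(T)\le U(S)$ is linear or automatic. Add the bounds on the prices, the equations $p_j=c_j$ for $j\notin S$, and the bound on the aid. This is a feasible system of weak and strict linear inequalities, each of polynomial size.

Making all inequalities weak gives a polytope whose vertices have polynomial size [13, Theorem 10.2]. The barycentre of a maximal affinely independent set of vertices lies in its relative interior. It therefore satisfies strictly every inequality that $p$ satisfies strictly. ∎

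### 3.1. Complexity with additional aid

**Definition 1.** *Let $k\ge0$ be a rational function of the instance, computable in polynomial time. The input to GAP($k$) is an instance of DR-BKP and a number $W$. The answer is*

* ***YES*** *if $\mathrm{OPT}(B_d)\ge W$,*
* ***NO*** *if $\mathrm{OPT}(B_d+k\Delta)<W$.*

*Either answer is allowed otherwise.*

Complexity classes refer to their promise versions. Increasing $k$ can only make the problem easier.

**Theorem 1.** *For every fixed rational $\epsilon\in(0,1]$, GAP($1-\epsilon$) is $\Sigma_2^p$-complete.*

*Proof.* Membership follows from Proposition 1 and (1).

For hardness we use Subset-Sum-Interval, which is $\Sigma_2^p$-complete [14]. Given positive integers $a_1,\dots,a_h$, $R$ and $r\le h$, it asks for an integer $X\in[0,2^r)$ such that $a(J)\ne R+X$ for all $J\subseteq\{1,\dots,h\}$.

Put $\bar a=\sum_i a_i$, $g=h+2$ and $M=\bar a+R+2^r$. Each project receives an integer *label* $\lambda$:

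* The *positive pool* has one project of label $M+2^l$ for each $l=0,\dots,r-1$, and $g$ projects of label $M$. The *negative pool* is a copy with the labels negated.
* There are $h$ *integer projects* of labels $a_1,\dots,a_h$, and $2g$ *neutral projects* of label $0$.
* The *key* has label $-M_0$.
* The *positive switch* has label $M_0-gM-\bar a+R$, and the *negative switch* has label $M_0+gM-R$.

Here $M_0$ is $1+2(gM+\bar a+R)$ plus the sum of the absolute labels of the pool and integer projects. Hence a set of total label zero that contains the key contains exactly one switch.

Let $\Lambda=2g+\sum_i|\lambda_i|$ and $L=\lfloor3\Lambda/\epsilon\rfloor+1$. A project costs $L+\lambda$, plus $1$ if it is in a pool. Its recipient profit is $L+\lambda$, plus $1/2$ if it is the key; doubling these profits makes them integral. Its donor profit is $L-\lambda$ if it is in a pool, and $0$ otherwise. Set $B_r=W=2gL$ and $B_d=2g$.

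*Suppose that $R+X$ is not a subset sum.* Choose sets $S_+$ and $S_-$ of $g$ projects each from the two pools, with total labels $\pm(gM+X)$. Subsidise each project of $S=S_+\cup S_-$ by $1$. Then $p(S)=v(S)=w(S)=2gL$.

Assume that some affordable $T$ has $v(T)>2gL$. The integer $|T|L+\lambda(T)$ is at most $p(T)$ and at least $v(T)-1/2$, so it equals $2gL$. It follows that $\lambda(T)=0$, that $T$ contains the key, and that $T$ contains no pool project outside $S$. Let $J$ index the integer projects in $T$.

If $T$ contains the negative switch, then $\lambda(T\cap S)+gM+a(J)-R=0$. Comparing multiples of $M$ gives $T\cap S=S_-$, and so $a(J)=R+X$. If $T$ contains the positive switch, the same argument gives $T\cap S=S_+$ and $\bar a-a(J)=R+X$. Both are impossible, so $\mathrm{OPT}(B_d)\ge W$.

*Suppose that every $R+X$ is a subset sum.* Assume that a solution $(S,p)$ has aid at most $B_d+(1-\epsilon)\Delta$ and profit at least $W$. Since $\Delta\le L+\Lambda$, inequality (2) gives $c(S)<(2g+1)L-\Lambda$, and so $|S|\le2g$.

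The profit bound now forces $S$ to consist of $2g$ pool projects with $\lambda(S)\le0$. The set of neutral projects is affordable, so $v(S)\ge2gL$ and hence $\lambda(S)=0$. Thus $S=S_+\cup S_-$, with $g$ projects from each pool and total labels $\pm(gM+X)$ for some $X\in[0,2^r)$.

Choose $J$ with $a(J)=R+X$. Let $T_-$ consist of $S_-$, the key, the negative switch and the integer projects in $J$. Let $T_+$ consist of $S_+$, the key, the positive switch and the integer projects outside $J$. Fill both to size $2g$ with neutral projects. Both sets have total label zero and recipient profit $2gL+1/2>v(S)$. Moreover,

$$p(T_+)+p(T_-)=p(S)+2gL\le2B_r.$$

One of them is therefore affordable, a contradiction. ∎

The next reduction must withstand much more aid, enough to buy any small gadget outright. We therefore give the recipient a reserve of money made up of many tiny savings. The donor can remove this reserve only by adopting many projects or by lowering a very large number of prices.

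**Theorem 2.** *For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish*

$$\mathrm{OPT}(B_d)\ge W\qquad\text{from}\qquad\mathrm{OPT}\big(B_d+n^{1/2-\epsilon}\Delta\big)<\big(1-n^{-1/2-\epsilon}\big)W.$$

*This holds even if $E=\emptyset$, $\mathbf w\in\{0,1\}^n$, all numbers are polynomially bounded in $n$, and $B_d,B_r\in[n\Delta/4,n\Delta]$. Under ETH, GAP($k$) has no polynomial-time algorithm for $k\le\sqrt n/\log_2^4n$.*

*Proof.* We reduce from Vertex Cover. Let the graph have vertices $1,\dots,h$, and let $\tau<h$ be the permitted size of a cover. Put $a_u=u+2hu^2\le3h^3$. The sum $a_u+a_{u'}$ determines $u+u'$ and $u^2+u'^2$, and hence the multiset $\{u,u'\}$.

Let $K$ be a positive integer, to be chosen later, and put

$$Q=24h^4,\quad V=7Q,\quad\ell=60K,\quad\gamma=\frac1{4h\ell},\quad C=h\ell Q,\quad m=72h\ell C.$$

The projects are as follows.

| Type | Copies | Recipient profit | Cost | Donor profit |
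|---|---|---|---|---|
| target | $m$ | $V+1/m$ | $2V$ | 1 |
| rival | $18h\ell$ | $V$ | $V-\gamma$ | 0 |
| vertex $u$ | $\ell$ | $Q+a_u$ | $Q+a_u+1$ | 0 |
| edge $uu'$ | $\ell$ | $5Q-a_u-a_{u'}+1$ | $5Q-a_u-a_{u'}+2$ | 0 |

Set $B_r=mV$, $B_d=mV+(\tau+\frac12)\ell Q$ and $W=m$. Every project costs at least $Q$, and $\Delta=2V=14Q$. Also $m\le n\le2m=O(h^6K^2)$, and both budgets lie in $[n\Delta/4,n\Delta]$. Multiplying costs and budgets by $4h\ell$, and recipient profits by $m$, makes all data polynomially bounded integers. We argue with the unscaled data.

*Suppose that there is a cover of size at most $\tau$.* Price every target at $V$, and make all copies of the cover's vertices free. A vertex project costs at most $Q+Q/(2h)$, so this subsidy is within $B_d$.

The recipient takes all free projects. Let $T$ be the rest of an affordable choice. Suppose that it has $j$ targets and rivals in total, and a set $D$ of vertex and edge projects. Consider the integer $X=jV+v(D)-mV$. The rivals save at most $18h\ell\gamma=9/2$, so affordability gives

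$$X+|D|\le9/2.$$

Assume that $X\ge1$. Then $|D|\le3$ and $X\le4$. If $D$ has $n_1$ vertex projects and $n_2$ edge projects, write $v(D)=(n_1+5n_2)Q+\xi$, where $|\xi|\le18h^3$. Then

$$X-\xi\equiv(n_1-2n_2)Q\pmod{7Q},\qquad|X-\xi|<Q,\qquad-6\le n_1-2n_2\le3.$$

Hence $X=\xi$ and $n_1=2n_2$. The set $D$ is not empty, since that would give $X=0$. So $(n_1,n_2)=(2,1)$ and $X=\xi=1$. By the choice of the numbers $a_u$, the two vertex projects are the endpoints of the edge project. This is impossible, because all copies of one endpoint are free.

Thus $X\le0$, and $v(T)\le mV+1$ with equality only if $T$ contains every target. The set of all targets is affordable and attains this bound. Therefore $\mathrm{OPT}(B_d)=m$.

*Suppose that there is no cover of size at most $\tau$.* We show that

$$\mathrm{OPT}(B_d+K\Delta)<m-K. \tag{3}$$

Assume that a solution $(S,p)$ with aid at most $B_d+K\Delta$ contains at least $m-K$ targets. By (2), its other projects cost at most

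$$(\tau+\tfrac12)\ell Q+2K\Delta<(\tau+1)\ell Q\le C.$$

Hence at most $\tau$ vertex and edge types have all their copies in $S$. Replacing each such edge type by an endpoint gives at most $\tau$ vertices, which cannot be a cover. So for some edge $uu'$, each of the types $u$, $u'$ and $uu'$ has a copy outside $S$. The same cost bound shows that at least $f=17h\ell$ rivals are outside $S$.

Let $D$ consist of these three copies and $f$ such rivals. Then

$$v(D)=(f+1)V+1,\qquad c(D)=(f+1)V+4-f\gamma=(f+1)V-\tfrac14.$$

Let $A$ consist of the $f+1$ targets in $S$ with the highest prices. Since $f+1<m$, we have $v(A)<v(D)$. Let $Y$ be the total price of the targets in $S$, and let $z=B_r-p(S)$. Then $z+Y\ge mV-C$, and so

$$z+p(A)\ge\frac{f+1}{m}(z+Y)\ge(f+1)V-\frac{18h\ell C}{m}=c(D).$$

Exchanging $A$ for $D$ is affordable and improves the recipient's profit. This contradicts (1) and proves (3).

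For fixed $\epsilon$, a sufficiently large polynomial $K$ in $h$ satisfies $K\ge n^{1/2-\epsilon}$. Then $K/m\ge n^{-1/2-\epsilon}$, which proves the first claim.

For the last claim, take $K=2^{\lceil h^{4/5}\rceil}$. Then $\sqrt n=O(h^3K)$ and $\log_2^4n\ge h^{16/5}$, so $K\ge\sqrt n/\log_2^4n$ for large $h$. A polynomial-time algorithm would solve Vertex Cover in time $2^{o(h)}$, which ETH excludes [15]. ∎

On these instances, the donor's profit from a given subsidy can be computed in polynomial time, by finding the cheapest set $T$ for each pair $(v(T),w(T))$. The lower bound therefore also applies to algorithms that output only a subsidy.

## 4. Threshold Algorithm

### 4.1. Threshold solutions

Write $\rho_i=v_i/c_i$ for $i\in I\cup E$. For a threshold $\mu\ge0$ and $i\in I$, define

$$q_\mu(i)=\min\{c_i,v_i/\mu\},\qquad H_\mu=\{i\in I:\rho_i>\mu\},$$

with $q_0(i)=c_i$. Thus $q_\mu(i)$ is the highest permitted price at which $i$ meets the threshold. For the external projects, define

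$$z^-(\mu)=\sum_{e:\rho_e>\mu}c_e,\qquad z^+(\mu)=\sum_{e:\rho_e\ge\mu}c_e\quad(\mu>0),\qquad z^+(0)=\infty.$$

The function $z^-$ is non-increasing and right-continuous, with left limit $z^+(\mu)$ at $\mu>0$. In particular, $z^+(\mu')\le z^-(\mu)$ whenever $\mu'>\mu$. The function $\phi(z)-\mu z$ is non-decreasing on $[0,z^+(\mu)]$, and its maximisers are exactly the points of $[z^-(\mu),z^+(\mu)]$.

For a recipient with a tight budget, the threshold depends on what is funded. For $S\subseteq I$, let

$$\mu(S)=\min\{\mu\ge0:\ q_\mu(S)+z^-(\mu)\le B_r\},\qquad s(S)=c(S)-q_{\mu(S)}(S).$$

The minimum exists because $q_\mu(S)+z^-(\mu)$ is non-increasing, right-continuous and tends to $0$. Between consecutive ratios this function has the form $\text{constant}+\text{constant}/\mu$, so $\mu(S)$ is rational and computable in polynomial time. Taking the left limit when $\mu(S)>0$ gives

$$z^-(\mu(S))\le B_r-q_{\mu(S)}(S)\le z^+(\mu(S)). \tag{4}$$

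Call $S$ *closed* if $\rho_j<\mu(S)$ for all $j\in I\setminus S$. The *threshold solution* of a closed set $S$ has prices $q_{\mu(S)}(i)$ on $S$ and full prices elsewhere. Its aid is $s(S)$, and it pays the proportion

$$y_i=\big(1-\rho_i/\mu(S)\big)^+$$

of each $i\in S$, or nothing if $\mu(S)=0$. Suppose that there is one external project, indexed $0$, and that $c(I)\le B_r\le c_0$. Then $\mu(S)=v_0/c_0$ for non-empty $S$, and we recover the rule of [1].

**Lemma 1.**

*(a) The threshold solution of a closed set $S$ is a solution. An arbitrarily small further subsidy makes $S$ the recipient's only optimal choice.*

*(b) For any $S$ and $j\notin S$, we have $\mu(S\cup\{j\})\ge\mu(S)$ and $s(S\cup\{j\})\le s(S)+c_j$. In particular, supersets of closed sets are closed.*

*Proof.* (a) Put $\mu=\mu(S)$ and $z_T=B_r-p(T)$. For affordable $T$,

$$U_p(T)=\mu B_r+\sum_{i\in T}(v_i-\mu p_i)+\big[\phi(z_T)-\mu z_T\big].$$

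The terms $v_i-\mu p_i$ are non-negative on $S$ and negative elsewhere, so $S$ maximises the sum. By (4), it also maximises the bracket.

All prices are positive. Any other maximiser $T$ is therefore a proper subset of $S$ with $z_S<z_T\le z^+(\mu)$. If one exists, reduce all prices on $S$ slightly, keeping $z_S\le z^+(\mu)$. Every term on $S$ is then positive, and $S$ is the only maximiser.

(b) Put $\mu=\mu(S)$ and $\mu'=\mu(S\cup\{j\})$. The definition gives $\mu'\ge\mu$. It suffices to show that $q_{\mu'}(S\cup\{j\})\ge q_\mu(S)$. This is clear if $\mu'=\mu$. Otherwise (4) gives

$$q_{\mu'}(S\cup\{j\})\ge B_r-z^+(\mu')\ge B_r-z^-(\mu)\ge q_\mu(S).\qquad∎$$

### 4.2. The algorithm and its guarantee

Let $\mathcal R=\{0\}\cup\{\rho_i:i\in I\cup E\}$. For $\alpha\in\mathcal R$, put $R_\alpha=B_r-c(H_\alpha)-z^-(\alpha)$. This is what the recipient has left after paying for everything above the threshold $\alpha$. Given $b\ge0$, consider the following linear program for each $\alpha\in\mathcal R$ with $R_\alpha\ge0$. The largest element of $\mathcal R$ always qualifies.

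Problem LP($\alpha$):

$$\begin{aligned}
\text{maximize}\quad&w(H_\alpha)+\sum_{i\in I\setminus H_\alpha}w_ix_i&&\text{(5a)}\\
\text{subject to}\quad&\sum_{i\in I\setminus H_\alpha}\big(c_i-q_\alpha(i)\big)x_i\le b&&\text{(5b)}\\
&\sum_{i\in I\setminus H_\alpha}c_ix_i\le b+R_\alpha&&\text{(5c)}\\
&\mathbf x\in[0,1]^{I\setminus H_\alpha}.
\end{aligned}$$

**Algorithm 1: Threshold rule for DR-BKP**

*Input:* the projects, $B_r$, and a rational aid budget $\beta\ge3\Delta$.

1. Put $b=\beta-3\Delta$. Solve LP($\alpha$) for every $\alpha\in\mathcal R$ with $R_\alpha\ge0$. Keep an $\alpha$ of largest value and an optimal vertex $\mathbf x$.
2. Set $S=H_\alpha\cup\{i:x_i=1\}$.
3. While $S$ is not closed, add a project $j\in I\setminus S$ of largest ratio $\rho_j$.
4. Add every $i$ with $0<x_i<1$. Return the threshold solution of $S$.

**Theorem 3.** *Algorithm 1 runs in polynomial time and returns a threshold solution with aid at most $\beta$. Its profit is at least $(1-\delta)\mathrm{OPT}(B_d)$ for every $B_d\ge0$ and $\delta\in[0,1)$ such that*

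$$\beta\ge(1-\delta)\Big(B_d+\Delta\min\{\sqrt N,1/\delta\}\Big)+3\Delta, \tag{6}$$

*where $1/0=\infty$. In particular:*

*(a) If $\beta\ge B_d+(\sqrt N+3)\Delta$, the profit is at least $\mathrm{OPT}(B_d)$.*

*(b) If $\beta\ge B_d+(k+2)\Delta$ with $k>1$, the profit is at least $(1-1/k)\mathrm{OPT}(B_d)$.*

*(c) If $\beta=B_d=\kappa\Delta$ with $\kappa>3$, the profit is at least $\big(1-\frac1{\sqrt{\kappa+1}-1}\big)\mathrm{OPT}(B_d)$.*

The proof uses three lemmas. The first limits how far any solution can depart from a ranking by cost-effectiveness.

**Lemma 2.** *Let $(S,p)$ be a solution, let $z=B_r-p(S)$, and let $\mu>0$. Put*

$$F=\{i\in S:p_i>v_i/\mu\},\qquad P=p(F),\qquad a=P-v(F)/\mu,$$

$$G=\{j\in I\setminus S:\rho_j\ge\mu\},\qquad t=c(G)+\big(z^+(\mu)-z\big)^+.$$

*Then $a\min\{t,P\}\le\Delta P$.*

Here $a$ is the further subsidy that lifts all funded projects to the threshold, and $t$ is the cost of the unfunded opportunities that already meet it.

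*Proof.* We may assume $t,P>0$. Order $F$ by non-decreasing $v_i/p_i$. We claim that there are a prefix $A$ of $F$, a set $D\subseteq G$ and an amount $\eta\in[0,(z^+(\mu)-z)^+]$ with

$$p(A)\ge\min\{t,P\},\qquad p(A)-\Delta\le c(D)+\eta\le p(A).$$

If $t\le P$, take $D=G$, the largest permitted $\eta$, and the shortest prefix with $p(A)\ge t$. If $t>P$, take $A=F$ and an inclusion-maximal $D\subseteq G$ with $c(D)\le P$. In this case put $\eta=0$ if $D\ne G$, and $\eta=P-c(G)$ if $D=G$.

We have $v(D)\ge\mu c(D)$ and

$$\phi\big(z+p(A)-c(D)\big)\ge\phi(z+\eta)\ge\phi(z)+\mu\eta.$$

So (1) gives $v(A)/\mu\ge c(D)+\eta\ge p(A)-\Delta$. Since $A$ is a prefix, $v(A)\le p(A)v(F)/P$. Therefore

$$\Delta\ge p(A)-\frac{v(A)}\mu\ge\frac{a\,p(A)}{P}\ge\frac{a\min\{t,P\}}P.\qquad∎$$

**Lemma 3.** *If (6) holds, then some LP($\alpha$) solved in Step 1 has value at least $(1-\delta)\mathrm{OPT}(B_d)$.*

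*Proof.* Let $(S,p)$ attain $\mathrm{OPT}(B_d)$, and let $z=B_r-p(S)$. Define

$$d(\mu)=c(H_\mu)+(1-\delta)\,q_\mu(S\setminus H_\mu)+z^-(\mu).$$

This function is non-increasing and right-continuous, and it tends to $0$. Let $\mu\ge0$ be least with $d(\mu)\le B_r$, and put $\sigma=p(S)-q_\mu(S)$. We claim that

$$\sigma\le\Delta\min\{\sqrt N,1/\delta\}. \tag{7}$$

We may assume $\sigma>0$. Then $\mu>0$, and we use the notation of Lemma 2. For $i\in S\setminus F$ we have $p_i\le q_\mu(i)$. For $i\in F$ we have $\rho_i<\mu$ and $q_\mu(i)=v_i/\mu$. Hence

$$0<\sigma\le a\le P,\qquad q_\mu(F)=P-a.$$

The left limit of $d$ at $\mu$ is at least $B_r=p(S)+z$. Therefore

$$\begin{aligned}
p(S)+z&\le c(G)+q_\mu(S)-\delta\,q_\mu(\{i\in S:\rho_i<\mu\})+z^+(\mu)\\
&\le c(G)+q_\mu(S)-\delta(P-a)+z^+(\mu).
\end{aligned}$$

This gives $t\ge\sigma+\delta(P-a)$. We also have $P=a+(P-a)\ge\sigma+\delta(P-a)$. Lemma 2 now yields

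$$a\sigma+\delta a(P-a)\le\Delta P.$$

The left side is at least $\sigma^2$, and $P\le N\Delta$, so $\sigma\le\Delta\sqrt N$. The left side is also at least $\delta\sigma a+\delta\sigma(P-a)=\delta\sigma P$, so $\delta\sigma\le\Delta$. This proves (7).

Let $\alpha$ be the largest element of $\mathcal R$ not exceeding $\mu$. Then $H_\alpha=H_\mu$ and $z^-(\alpha)=z^-(\mu)$. For $i\in I\setminus H_\alpha$, put $x_i=1-\delta$ if $i\in S$, and $x_i=0$ otherwise. The inequality $d(\mu)\le B_r$ says that

$$\sum_i q_\mu(i)x_i\le R_\alpha,$$

so $R_\alpha\ge0$. By (6) and (7),

$$\sum_i\big(c_i-q_\mu(i)\big)x_i=(1-\delta)\big(c(S)-q_\mu(S)\big)\le(1-\delta)(B_d+\sigma)\le b.$$

The last inequality implies (5b), because $q_\alpha\ge q_\mu$. The sum of the two inequalities is (5c). The value of $\mathbf x$ is at least $(1-\delta)w(S)$. ∎

**Lemma 4.** *The set $S$ returned by Algorithm 1 is closed, $s(S)\le b+3\Delta$, and $w(S)$ is at least the value found in Step 1.*

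*Proof.* Step 3 terminates because $I$ is closed, and Step 4 preserves closedness by Lemma 1(b). The profit bound holds because $S$ contains $H_\alpha$ and the support of $\mathbf x$.

Let $S_0$ be the set formed in Step 2. By (5b),

$$c(S_0)-q_\mu(S_0)\le b\qquad\text{for all }\mu\le\alpha. \tag{8}$$

We first show that $s(S_0)\le b$. If $\mu(S_0)\le\alpha$, this is (8). Otherwise (4) and (5c) give

$$q_{\mu(S_0)}(S_0)\ge B_r-z^-(\alpha)=c(H_\alpha)+R_\alpha\ge c(S_0)-b.$$

Suppose that Step 3 adds some projects. Let $j$ be the last one, and let $S_1$ be the set just before $j$ is added. Since $S_1$ is not closed and $j\notin H_\alpha$, we have $\mu(S_1)\le\rho_j\le\alpha$. Every project in $S_1\setminus S_0$ has ratio at least $\rho_j$, so it needs no subsidy at the threshold $\mu(S_1)$. Thus $s(S_1)\le b$ by (8), and $s(S_1\cup\{j\})\le b+\Delta$ by Lemma 1(b).

In either case, the aid after Step 3 is at most $b+\Delta$. A vertex of LP($\alpha$) has at most two fractional coordinates. By Lemma 1(b), Step 4 adds at most $2\Delta$. ∎

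*Proof of Theorem 3.* The algorithm solves at most $n+|E|+1$ linear programs and computes $O(n)$ thresholds. Lemmas 1, 3 and 4 give the general guarantee. Parts (a), (b) and (c) follow from $\delta=0$, $\delta=1/k$ and $\delta=1/(\sqrt{\kappa+1}-1)$ respectively. In the last case, $(1-\delta)(\kappa+1/\delta)+3=\kappa$. ∎

By Lemma 1(a), an arbitrarily small further subsidy secures these guarantees however the recipient breaks ties.

### 4.3. Tightness

Theorem 2 shows that the exponent in part (a) is optimal unless P = NP. It also applies to the other two parts. Its instances have $\kappa\ge n/4$ and allow $k$ close to $\sqrt n$. Taking its $\epsilon$ small enough shows that the losses in (b) and (c) cannot be replaced by $O(k^{-1-\epsilon'})$ and $O(\kappa^{-1/2-\epsilon'})$ for any fixed $\epsilon'>0$, unless P = NP.

For threshold solutions, the leading constant in (a) is also optimal, with no complexity assumption.

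**Proposition 2.** *For every integer $h\ge2$ there is an instance with $N=h^2$ in which every threshold solution of profit at least $\mathrm{OPT}(0)$ has aid greater than $(\sqrt N-1)\Delta$.*

*Proof.* Take $h^2$ targets with $c_i=v_i=h+1$ and $w_i=1$. Take $h$ rivals with $c_i=h$, $v_i=h+1$ and $w_i=0$. Let $B_r=h^2(h+1)$ and $E=\emptyset$. Then $\Delta=h+1$ and $N=h^2$. Any $h^2+1$ projects cost more than $B_r$, so $\mathrm{OPT}(0)=h^2$.

Let $S$ be a closed set containing every target. If it contains every rival, then $s(S)\ge c(I)-B_r=h^2$. Otherwise $\mu(S)>(h+1)/h$. Each target is then priced below $h$, and again $s(S)\ge h^2$. Finally, $h^2>(h-1)(h+1)=(\sqrt N-1)\Delta$. ∎

## 5. Verification Algorithm

We now show that slightly more than one project's cost makes the recipient's optimality verifiable in polynomial time. The idea is to lower every funded price a little, which leaves room for rounding. This releases money that the recipient could use in an exchange. We tie that money up in the most valuable unfunded project, or leave it to the external projects if they make better use of it.

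Fix a rational $\epsilon\in(0,1]$ and put $\zeta=\epsilon\Delta/(n(n+1))$.

**Algorithm 2: Verification of a proposed solution**

*Input:* a set $S'$ and rational prices $p'$ with $0\le p'\le c$, $p'_j=c_j$ for $j\notin S'$, and $z'=B_r-p'(S')\ge0$.

1. Check (1) for $(S',p')$ and all pairs with $|A|+|D|=1$.
2. Round each $p'_i$ up to a multiple $\hat p_i$ of $\zeta/n$. Round each $c_j$ down to a multiple $\hat c_j$ of $\zeta/n$.
3. For all non-empty $A\subseteq\{i\in S':p'_i>0\}$ and all non-empty $D\subseteq I\setminus S'$, check that
$$v(D)-v(A)+\phi\big(z'+\hat p(A)-\hat c(D)\big)\le\phi(z'). \tag{9}$$
4. Accept if all checks succeed.

**Theorem 4.** *Algorithm 2 can be run in time polynomial in the input size and $1/\epsilon$, and it accepts only solutions. For every solution $(S,p)$ with aid at most $B_d$, it accepts some $(S',p')$ of polynomial size with $S'\supseteq S$ and aid at most $B_d+(1+\epsilon)\Delta$. Consequently, GAP($1+\epsilon$) is in NP.*

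*Proof. Running time.* The sums $\hat p(A)$ and $\hat c(D)$ each take $O(n^4/\epsilon)$ values. For each value, the knapsack recursion finds the least $v(A)$, or the greatest $v(D)$, over non-empty sets. It then suffices to check (9) for all pairs of values.

*Accepted pairs are solutions.* Removing a project of price zero from $A$ only increases the left side of (1), so such projects can be ignored. If $A$ and $D$ are both non-empty, (9) implies (1) because $\phi$ is non-decreasing. If one of them is empty, we use concavity. For numbers $x_l$ of one sign with $z'+\sum_lx_l\ge0$,

$$\phi\Big(z'+\sum_lx_l\Big)-\phi(z')\le\sum_l\big[\phi(z'+x_l)-\phi(z')\big].$$

Thus (1) follows by adding inequalities checked in Step 1.

*Construction of an accepted pair.* By Proposition 1, we may assume that $p$ has polynomial size. Let $z=B_r-p(S)$, and split the unfunded projects into

$$Z=\{j\in I\setminus S:c_j<(n+1)\zeta\},\qquad O=I\setminus(S\cup Z).$$

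Then $c(Z)\le\epsilon\Delta$. Put $p'_i=(p_i-\zeta)^+$ on $S$ and $p'_i=0$ on $Z$. The released money is $r=p(S)-p'(S)\le n\zeta\le\Delta$. We use two estimates:

$$\hat p(A)-\hat c(D)\le p'(A)-c(D)+\zeta,\qquad c_d\ge r+\zeta\quad(d\in O). \tag{10}$$

The first holds because at most $n$ numbers are rounded. If $O\ne\emptyset$, let $j\in O$ have the largest recipient profit.

*Case 1: $O\ne\emptyset$ and $v_j\ge\phi(z+r)-\phi(z)$.* Take $S'=S\cup Z\cup\{j\}$ and $p'_j=r\le c_j$. Then $z'=z$, and the aid rises by $c(Z)+c_j\le(1+\epsilon)\Delta$.

In Step 1, the check for removing $j$ is the assumption of this case. The checks for removing a project of $Z$ are trivial. The others follow from (1) for $(S,p)$, since $p'\le p$ on $S$.

Consider a pair $A,D$ in Step 3. If $j\notin A$, then $A\subseteq S$ and $p'(A)\le p(A)-\zeta$. So (9) follows from (10) and (1). If $j\in A$, pick any $d\in D$. By (10) and the choice of $j$,

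$$\hat p(A)-\hat c(D)\le p(A\setminus\{j\})-c(D\setminus\{d\}),$$

$$v(D)-v(A)\le v(D\setminus\{d\})-v(A\setminus\{j\}).$$

So (9) follows from (1) for $(S,p)$, applied to $A\setminus\{j\}$ and $D\setminus\{d\}$.

*Case 2: $O=\emptyset$ or $v_j<\phi(z+r)-\phi(z)$.* Take $S'=S\cup Z$. Then $z'=z+r$, and the aid rises by $c(Z)+r\le(1+\epsilon)\Delta$.

The checks for removing a project of $Z$ are again trivial. For $i\in S$, concavity and (1) give

$$\phi(z'+p'_i)-\phi(z')\le\phi(z+p_i)-\phi(z)\le v_i.$$

Every remaining check has $A\subseteq S$, possibly empty, and $\emptyset\ne D\subseteq O$. Pick $d\in D$. By (10),

$$z'+\hat p(A)-\hat c(D)\le z+p(A)-c(D\setminus\{d\}).$$

By (1), the left side of (9) is then at most $v_d+\phi(z)\le v_j+\phi(z)<\phi(z')$. This covers Step 3. With $A=\emptyset$ it also covers the additions in Step 1.

*Membership in NP.* A certificate for GAP($1+\epsilon$) is an accepted pair with profit at least $W$ and aid at most $B_d+(1+\epsilon)\Delta$. Every YES instance has one, and no NO instance does. ∎

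The Cook–Levin construction expresses acceptance by Algorithm 2 through polynomially many 0–1 linear constraints. For fixed $\epsilon$, this gives a single-level integer program of polynomial size, with objective $w(S')$, that matches $\mathrm{OPT}(B_d)$ using additional aid $(1+\epsilon)\Delta$. By Theorem 1, no such program can be constructed in polynomial time for additional aid $(1-\epsilon)\Delta$, unless NP $=\Sigma_2^p$.

## 6. Conclusion

The threshold rule of [1] extends to recipients with tight budgets, once the threshold is allowed to depend on the funded projects. In the worst case it needs the cost of about $\sqrt N$ further projects to match the exact optimum. Unless P = NP, no polynomial-time method improves this exponent. Much less aid, just over the cost of one project, already brings the problem from $\Sigma_2^p$ down to NP.

Some questions remain. We have not determined the complexity of GAP(1), or closed the polylogarithmic gap below $\sqrt n$. The integer program of Section 5 is too large to be practical, and a small formulation with the same guarantee would be useful. It would also be interesting to know whether the square-root law survives when the recipient has several budgets, for instance one for each year.
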